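# Many Outputs Make Volume Minimization in Conformal Regression Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction (CP) guarantees the coverage of a prediction set but not its volume. Training a regression model to minimize the volume is a non-convex problem, and the published polynomial-time guarantees for arbitrary high-dimensional distributions concern sets that do not depend on the input. We give a polynomial-time algorithm that competes with balls, ellipsoids or boxes whose parameters are linear in the input features, for any distribution with $d$ outputs. Suppose that the best ball is shifted from a base prediction by at most $\Lambda$ radii in root mean square. Then we lose $\gamma$ in coverage and a factor $1+10\Lambda/(\gamma\sqrt d)$ in $\mathrm{vol}^{1/d}$, whatever the number of features. For fixed $\Lambda$ and $\gamma$, the volume ratio is $\exp(O(\sqrt d))$ for balls and ellipsoids, whereas fitting the mean and then calibrating can lose $\exp(\Omega(d))$. Assuming that noisy sparse parities are hard, every polynomial-time learner loses $\exp(d^{\Omega(1)})$, and every one that outputs balls loses $\exp(\Omega(d))$.

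## 1 Introduction

Conformal prediction converts any model into sets that contain the true response with probability $1-\alpha$ [1]. In regression one usually fits the conditional mean and then calibrates a set around it. With many outputs this can be very wasteful.

For example, let $X$ and $g$ be independent standard Gaussians in $\mathbb R^d$. Let $Y=X+g$ with probability $0.9$, and $Y=-9X+g$ otherwise. The conditional mean is zero. Every fixed set covering $80\%$ of the residuals has at least the volume of a ball of radius $(1-o(1))\sqrt{2d}$. A ball of radius $(1+o(1))\sqrt d$ around $X$ covers $89\%$, and is smaller by a factor $2^{d/2-o(d)}$.

Several works therefore train the predictor directly for small volume at the target coverage [2, 3, 4]. This objective is non-convex, and the local methods used for it have no worst-case guarantee. Gao et al. [5, 6] do obtain polynomial-time guarantees for arbitrary distributions, but they learn a single set with no covariates. Applied to the residuals above, any such method still loses $2^{d/2-o(d)}$.

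This leaves a basic question: *can input-dependent prediction sets of nearly minimal size be learned in polynomial time from an arbitrary distribution?* Following [5], we measure size by $\mathrm{vol}^{1/d}$. We show that the answer is yes when there are many outputs, provided that the best set is not too far from the base prediction. Our method, LCR (lifted conformal regression), has two ingredients:

1. It learns a covariance matrix over linear predictors, which makes training convex.
2. It returns the union of all shapes whose parameters lie within one standard deviation of zero.

A smoothing argument in parameter space shows that this union is not much larger than one of its members.

Our guarantee has three restrictions. It loses $\exp(d^{\Theta(1)})$ in volume, it needs a polynomial bound on the distance to the base prediction, and it returns sets outside the benchmark class. In Section 4 we show that each is necessary under a standard hardness assumption. We do not determine the optimal exponents.

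## 2 Background

Let $(X,Y)$ follow an arbitrary distribution on $\mathbb R^p\times\mathbb R^d$. Here $X$ is a feature vector, such as the last layer of a network, and $Y$ is the residual of a fixed base model. Split CP takes a score $s(x,y)$ and $n$ calibration points. It returns $\{y:s(x,y)\le\hat q\}$, where $\hat q$ is the $\lceil(1-\alpha)(n+1)\rceil$-th smallest calibration score. Under exchangeability this set has marginal coverage at least $1-\alpha$ [1].

**Shapes.** A shape with parameter $u\in\mathbb R^m$ is a set $K(u)=\{y:\ell(u,y)\le0\}$, where $\ell$ is lower semicontinuous and convex in $u$. Each parameter has a magnitude $\tau(u)$. We fix a volume budget $V>0$ and consider three families. Volume is measured relative to the unit ball in the first two, and relative to $[-1,1]^d$ in the third. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

- *Balls.* With $R=V^{1/d}$, let $\ell(u,y)=\|y/R-u\|-1$ and $\tau(u)=\|u\|^2$.
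- *Ellipsoids.* Let $u=(A,b)$ with $A$ symmetric, and $\tau(u)=\|A\|^2+\|b\|^2$. If $A\succeq I$ and $\|y\|\le1$, let
$$
\ell(u,y)=\tfrac d2\big(\|Ay-b\|^2-1\big)-\log\det A-\log V, \tag{1}
$$
and otherwise let $\ell=\infty$.
- *Boxes.* Let $u=(A,b)$ with $A$ diagonal, and $\tau(u)=\|A\|^2+\|b\|_\infty^2$. If $A\succeq I$, $\|y\|_\infty\le1$ and $\|Ay-b\|_\infty\le1$, let $\ell(u,y)=-\log\det A-\log V$. Otherwise let $\ell=\infty$.

In the last two families, the residuals are scaled so that those we wish to cover lie in the unit ball or cube. If $A\succeq I$ and the ellipsoid $\{\|Ay-b\|\le1\}$ has volume at most $V$, then $K(u)$ contains its intersection with the unit ball. The same holds for boxes and the cube.

**Benchmark.** A matrix $W\in\mathbb R^{m\times p}$ defines the prediction sets $K(Wx)$. For ellipsoids and boxes, both the center and the shape then depend on $x$. We compete with the coverage
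$$
\mathrm{OPT}(V,\Lambda)=\sup\big\{\Pr[Y\in K(WX)]\ :\ \mathbb E\,\tau(WX)\le\Lambda^2\big\}.
$$

No bound on $\|W\|$ or $\|X\|$ is imposed. For balls, $\Lambda R$ bounds the root-mean-square shift of the center. If the base model is the least-squares linear predictor, this shift is at most the root-mean-square error of the benchmark's center, by Pythagoras' theorem. So $\Lambda=O(1)$ suffices whenever that error is comparable to the radius. For ellipsoids with semi-axes in $[1/\beta,1]$ and centers in the unit ball, $\Lambda=\sqrt2\,\beta$ suffices.

**Randomized smoothing.** An event that is likely under a Gaussian cannot be too unlikely under a nearby Gaussian [7]. We use the following form. For a standard Gaussian vector $g$, a vector $a$ and a measurable set $E$,
$$
\Pr[g\in E]\ \ge\ e^{-\|a\|^2}\,\Pr[g+a\in E]^2. \tag{2}
$$
This follows from Cauchy–Schwarz, since the likelihood ratio has second moment $e^{\|a\|^2}$.

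**Computation.** We use real arithmetic. We make the usual idealization that convex programs with second-order cone, semidefinite and log-determinant constraints are solved exactly in polynomial time. Earlier work is discussed further in Appendix A.

## 3 LCR: Conformal Regression with a Lifted Predictor

**High-level view.** We replace $W$ by the covariance $Z$ of a random matrix, and we allow each training point to be covered fractionally. The resulting program is convex, and every benchmark gives a feasible solution. We never round $Z$ to a single predictor. Scaling it up turns fractional coverage into full coverage by a union of shapes. Two facts complete the argument: the union has small volume, and the final $Z$ is determined by few training points.

**Lifted predictors.** Let $Z\succeq0$ be an $mp\times mp$ matrix, viewed as the covariance of a centered random $m\times p$ matrix $\Xi$. Write $Z_x$ for the covariance of $\Xi x$. It is linear in $Z$. If $Z=\mathrm{vec}(W)\mathrm{vec}(W)^\top$, then $Z_x=(Wx)(Wx)^\top$.

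We extend $\tau$ to covariance matrices. Let $\xi\sim\mathcal N(0,\Sigma)$, and write $\xi=(G,g)$ for ellipsoids and boxes. In the three families, respectively, set
$$
\tau(\Sigma)=\mathbb E\|\xi\|^2,\qquad
\tau(\Sigma)=\|\mathbb EG^2\|+\mathbb E\|g\|^2,\qquad
\tau(\Sigma)=\|\mathbb EG^2\|+\max_j\mathbb Eg_j^2 .
$$
Each is convex and positively homogeneous in $\Sigma$, and $\tau(uu^\top)=\tau(u)$.

Given a coverage slack $\gamma\in(0,1)$, put $\eta=\gamma/5$ and $L=2\Lambda/\eta=10\Lambda/\gamma$. Define
$$
U(\Sigma)=\bigcup_{u:\ uu^\top\preceq\Sigma}K(u),\qquad
C_Z(x)=\begin{cases}U(Z_x)&\text{if }\tau(Z_x)\le L^2,\\ \emptyset&\text{otherwise.}\end{cases}
$$
These sets are closed, and testing membership is a convex program in $u$.

**The training program.** For a training point $(x_i,y_i)$, let $\mathcal K_i$ be the closed convex cone generated by $\{(u,1):\ell(u,y_i)\le0\}$. It is $\{0\}$ if that set is empty. If $(v,w)\in\mathcal K_i$ and $w>0$, then $y_i\in K(v/w)$. We solve
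$$
\begin{aligned}
\max_{Z\succeq0,\ v_i,\ w_i}\quad&\frac1n\sum_{i=1}^n w_i\\
\text{s.t.}\quad&(v_i,w_i)\in\mathcal K_i,\qquad w_i\le1,\qquad
\begin{pmatrix}Z_{x_i}&v_i\\ v_i^\top&w_i\end{pmatrix}\succeq0\qquad(i\le n),\\
&\frac1n\sum_{i=1}^n\tau(Z_{x_i})\le4\Lambda^2 .
\end{aligned}\tag{3}
$$

> **Algorithm 1 (LCR).** Input: a shape family, $V$, $\Lambda$, $\gamma$, $\delta$.
>
> 1. Draw $n$ training points and solve (3) to obtain $Z$.
> 2. Let $\mathcal I=\{i:y_i\in C_{Z/\eta}(x_i)\}$.
> 3. Let $\hat Z$ have the least Frobenius norm among all $Z'\succeq0$ with $y_i\in C_{Z'}(x_i)$ for every $i\in\mathcal I$.
> 4. Repeat steps 1–3 independently $O(\log(2/\delta))$ times. Return the $C_{\hat Z}$ with the highest coverage on a holdout sample.

**Proposition 1.** *For every distribution, Algorithm 1 uses $\tilde O(m^2p^2\gamma^{-2}\log(2/\delta))$ examples and time $\mathrm{poly}(d,p,1/\gamma,\log(1/\delta))$. With probability at least $1-\delta$, its output $C$ satisfies*
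$$
\Pr[Y\in C(X)]\ \ge\ \mathrm{OPT}(V,\Lambda)-\gamma .
$$
*Moreover, $\mathrm{vol}\,C(x)\le\Gamma V$ for every $x$, where, with $L=10\Lambda/\gamma$:*

| Family | $\Gamma$ |
|---|---|
| Balls | $(1+L/\sqrt d)^d$ |
| Ellipsoids | $16\exp\big(8L\sqrt d+8L^2\log 16d\big)$ |
| Boxes, if $L^2\log 8d\le d/8$ | $4\exp\big(6(L^2d^2\log 8d)^{1/3}\big)$ |

Thus $\Gamma^{1/d}\to1$ when $L=o(\sqrt d)$ for balls, and when $L=o(\sqrt{d/\log d})$ for ellipsoids and boxes.

*Proof.* The volume bound holds for every $C_Z$, by Lemma 3 below. For coverage, fix $W$ with $\mathbb E\,\tau(WX)\le\Lambda^2$, and let $c$ be its coverage. Consider one run of steps 1–3.

By Markov's inequality, $\frac1n\sum_i\tau(Wx_i)\le4\Lambda^2$ except with probability $1/4$. By Hoeffding's inequality, $W$ covers at least $(c-\eta)n$ training points except with probability $1/24$. Suppose that both events hold.

Take $Z=\mathrm{vec}(W)\mathrm{vec}(W)^\top$. Set $(v_i,w_i)=(Wx_i,1)$ for the covered points and $(v_i,w_i)=(0,0)$ for the others. This is feasible, so the value of (3) is at least $c-\eta$.

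Now consider an optimal solution. Since $w_i\le1$, at least $(c-2\eta)n$ indices have $w_i\ge\eta$. For such an index put $u_i=v_i/w_i$. Then $y_i\in K(u_i)$, and the Schur complement gives
$$
u_iu_i^\top\ \preceq\ Z_{x_i}/w_i\ \preceq\ Z_{x_i}/\eta .
$$
By the last constraint of (3), at most $\eta n$ indices have $\tau(Z_{x_i}/\eta)>4\Lambda^2/\eta^2=L^2$. Hence $|\mathcal I|\ge(c-3\eta)n$.

By Lemma 1 below, $C_{\hat Z}$ then has population coverage at least $c-4\eta$, except with probability $1/24$. So each run succeeds with probability at least $2/3$, and some run succeeds with probability at least $1-\delta/2$.

A holdout sample of size $O(\eta^{-2}\log(2/\delta))$ estimates the coverage of every run within $\eta/2$, except with probability $\delta/2$. The returned predictor therefore has coverage at least $c-5\eta=c-\gamma$. The algorithm does not depend on $W$, so we may let $c$ increase to $\mathrm{OPT}(V,\Lambda)$. ∎

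**Generalization.** The features are unbounded, and the sets $C_Z$ are defined by a quantifier over $u$. Step 3 handles both issues by making the predictor a function of a small subsample.

**Lemma 1.** *Step 3 is a convex program. Let $\kappa=mp(mp+1)/2$, and let $n\ge C\kappa\eta^{-2}\log(\kappa/\eta)$ for a large absolute constant $C$. With probability at least $23/24$,*
$$
\Pr[Y\in C_{\hat Z}(X)]\ge|\mathcal I|/n-\eta .
$$

The proof is in Appendix B.1.

### 3.1 Volume Certificates for Balls, Ellipsoids and Boxes

The set $U(\Sigma)$ is a union over as many as $\Theta(d^2)$ parameters. We bound its volume by comparing it with one random shape. Smoothing gives a lower bound on the probability that this shape contains any given point of the union. These probabilities need not be computed, because their integral is the expected volume of the shape.

**Lemma 2.** *Let $\xi\sim\mathcal N(0,\sigma^2\Sigma)$, and let $F(v)$, $v\in\mathbb R^m$, be a jointly measurable family of sets of volume at most $V'$. Let $\pi>0$. Suppose that $\Pr[y\in F(u+\xi)]\ge\pi$ whenever $uu^\top\preceq\Sigma$ and $y\in K(u)$. Then*
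$$
\mathrm{vol}\,U(\Sigma)\le\pi^{-2}e^{1/\sigma^2}V' .
$$

*Proof.* Let $y\in K(u)$ with $uu^\top\preceq\Sigma$. Then $u=\Sigma^{1/2}a$ for some $\|a\|\le1$. Writing $\xi=\sigma\Sigma^{1/2}g$, we have $u+\xi=\sigma\Sigma^{1/2}(g+a/\sigma)$. By (2), $\Pr[y\in F(\xi)]\ge\pi^2e^{-1/\sigma^2}$. The random set $F(\xi)$ does not depend on $u$ or $y$. Tonelli's theorem gives
$$
\pi^2e^{-1/\sigma^2}\,\mathrm{vol}\,U(\Sigma)\ \le\ \int\Pr[y\in F(\xi)]\,d\mathrm{vol}(y)\ =\ \mathbb E\,\mathrm{vol}\,F(\xi)\ \le\ V'. \qquad∎
$$

**Lemma 3.** *If $\tau(\Sigma)\le L^2$, then $\mathrm{vol}\,U(\Sigma)\le\Gamma V$, with $\Gamma$ as in Proposition 1.*

*Proof.* **Balls.** This case has a direct proof. The set $U(\Sigma)/R$ is the Minkowski sum of the unit ball and an ellipsoid. Its support function is $\|\theta\|+\|\Sigma^{1/2}\theta\|$. For $\epsilon=L/\sqrt d$, this is at most $\sqrt{\theta^\top M\theta}$, where
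$$
M=(1+\epsilon)I+(1+1/\epsilon)\Sigma .
$$
So $U(\Sigma)$ lies in an ellipsoid of volume $V\sqrt{\det M}$. By the AM–GM inequality,
$$
(\det M)^{1/d}\le\frac{\operatorname{tr}M}{d}\le(1+\epsilon)+(1+1/\epsilon)\epsilon^2=(1+\epsilon)^2 .
$$
In particular, LCR may return this explicit ellipsoid with the same guarantee.

**Ellipsoids.** Let $\bar\ell$ be given by formula (1) for all $A\succ0$ and all $y$, and let it be infinite for other $A$. For $A\succ0$, the set $\{y:\bar\ell((A,b),y)\le a\}$ equals $\{\|Ay-b\|^2\le\varrho\}$, where
$$
\varrho=1+\tfrac2d(a+\log V+\log\det A).
$$
If it is nonempty, its volume is
$$
\varrho^{d/2}/\det A\ \le\ e^{d(\varrho-1)/2}/\det A\ =\ Ve^a .
$$
We apply Lemma 2 with
$$
F(v)=\{y:\bar\ell(v,y)\le4L\sqrt d\},\qquad V'=Ve^{4L\sqrt d},\qquad \sigma^{-2}=4L\sqrt d+8L^2\log16d .
$$

Let $y\in K(u)$ with $u=(A,b)$, so that $A\succeq I$ and $\|y\|\le1$. Write $\xi=(G,g)$ and $H=A^{-1/2}GA^{-1/2}$. If $\|G\|\le1/2$, then $\|H\|\le1/2$. Since $-\log(1+h)\le-h+h^2$ for $|h|\le1/2$, and $\|H\|_F\le\|G\|_F$, we obtain
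$$
\bar\ell(u+\xi,y)\le\ell(u,y)
+\underbrace{d\,\langle Ay-b,\,Gy-g\rangle-\operatorname{tr}H}_{S_1}
+\underbrace{\tfrac d2\|Gy-g\|^2+\|G\|_F^2}_{S_2}.
$$
We bound three failure probabilities.

- $S_1$ is a linear function of $\xi$, so $\Pr[S_1>0]\le1/2$.
- We have $\mathbb E\|Gy-g\|^2\le2\sigma^2L^2$ and $\mathbb E\|G\|_F^2\le d\sigma^2L^2$. Hence $\mathbb ES_2\le2d\sigma^2L^2\le L\sqrt d/2$, and $\Pr[S_2>4L\sqrt d]\le1/8$.
- Every centered Gaussian symmetric $d\times d$ matrix satisfies $\Pr[\|G\|\ge h]\le2d\exp(-h^2/(2\|\mathbb EG^2\|))$ [8]. Hence $\Pr[\|G\|>1/2]\le2d\exp(-1/(8\sigma^2L^2))\le1/8$.

Since $\ell(u,y)\le0$, it follows that $y\in F(u+\xi)$ with probability at least $1/4$. Lemma 2 gives the stated bound.

**Boxes.** See Appendix B.2. ∎

### 3.2 Extension to Exact Coverage and Unknown Budgets

The lifted predictor defines a conformal score. Let $s_Z(x,y)=\min\{\ell(u,y):uu^\top\preceq Z_x\}$ if $\tau(Z_x)\le L^2$, and let $s_Z(x,y)=\infty$ otherwise. Then $C_Z(x)=\{y:s_Z(x,y)\le0\}$.

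Let $\mathcal G$ be a finite list of pairs $(V,\Lambda)$ to which Proposition 1 applies, such as a geometric grid. Run LCR for each pair and estimate each coverage on a validation sample. Among the runs with estimate at least $1-\alpha+3\gamma$, keep the one with the smallest certificate $\Gamma V$. If there is none, keep any run. Finally, apply split CP to its score on fresh data.

**Corollary 1.** *This procedure has marginal coverage at least $1-\alpha$. Suppose that $(V,\Lambda)\in\mathcal G$ has $\mathrm{OPT}(V,\Lambda)\ge1-\alpha+5\gamma$. With $O(\gamma^{-2}\log(2|\mathcal G|/\delta))$ validation and calibration points, with probability at least $1-3\delta$, every returned set has volume at most the certificate $\Gamma V$ of that pair.*

*Proof.* Coverage is the guarantee of split CP. Except with probability $2\delta$, the run for $(V,\Lambda)$ has coverage at least $1-\alpha+4\gamma$ and all estimates are accurate within $\gamma$. The selected run then has a certificate of at most $\Gamma V$, and coverage at least $1-\alpha+2\gamma$.

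Except with probability $\delta$, at least $(1-\alpha+\gamma)n'$ of the $n'$ calibration scores are nonpositive. For $n'\ge2/\gamma$ this gives $\hat q\le0$. The calibrated sets are therefore contained in the sets of the selected run. ∎

## 4 Lower Bounds

All our lower bounds hold already for the family of balls.

**Hardness assumption.** A noisy parity example is a pair $(a,z)$, where $a$ is uniform in $\{\pm1\}^N$ and $z=\zeta\prod_{i\in T}a_i$. Here $T$ is a hidden set of size $t$, and $\zeta$ is an independent sign with mean $\rho$. In a null example, $z$ is an independent uniform sign.

*Assumption 1. There are constants $\rho\in(0,1)$ and $c_0>0$ with the following property. For every sufficiently large constant $t$, no randomized algorithm running in time $O(N^{c_0t})$ distinguishes noisy parity examples from null examples with advantage $0.2$, for every $T$ and all large $N$.*

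This is the usual sparse parity assumption. The best known algorithms take time $N^{\Omega(t)}$ [9], and statistical query algorithms provably require it [10].

**Learners.** A learner has *exponent* $\nu\ge1$ if training and membership testing take time $f(d,\Lambda)\,p^\nu$, for an arbitrary function $f$. It may output sets of any form. It *achieves* $\Gamma$ at $(d,\Lambda)$ if, for every $p$, every $V$ and every distribution, with probability at least $0.9$ its sets all have volume at most $\Gamma V$ and its coverage is at least $\mathrm{OPT}(V,\Lambda)-0.1$. The exponent of LCR is an absolute constant.

**Proposition 2.** *Under Assumption 1, let $c_1=\rho^2/16$. For every $\nu$ there are constants $c,C,\Lambda_0>0$ such that every learner of exponent $\nu$ satisfies the following.*

1. *For infinitely many $d$, it does not achieve $\exp(d^c)$ at $(d,1)$.*
2. *For infinitely many $d$, it does not achieve $\exp(c_1d)$ at $(d,d^C)$.*
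3. *If all its prediction sets are balls, with arbitrary centers, then for all large $d$ it does not achieve $\exp(c_1d)$ at $(d,\Lambda_0)$.*

Part 3 says that no efficient way of improving the point prediction, followed by calibrating a radius, can match LCR.

The proof uses a polynomial that computes parity on typical inputs, as in Daniely's hardness proof for halfspaces [11]. We also need to bound it on the remaining inputs.

**Lemma 4.** *Let $t$ be even and $1\le r\le t/2$. There is a polynomial $P$ of degree at most $2r$ such that $|P|\le3^t$ on $\{\pm1\}^t$, and $P(a)=\prod_ia_i$ on all but a $2e^{-2r^2/t}$ fraction of $\{\pm1\}^t$.*

The proof is in Appendix B.3.

*Proof of Proposition 2.* Let $q=\lceil(\nu+1)/c_0\rceil$. For a large integer $r$, put
$$
t=2qr,\qquad k=\lfloor e^{r/q}/200\rfloor .
$$
We first prove the following claim.

*Claim. For all large $r$, every $d\ge k$ and every $\Lambda\ge3^t\sqrt{k/d}$, no learner of exponent $\nu$ achieves $0.1\,e^{\rho^2k/8}$ at $(d,\Lambda)$.*

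All these parameters stay fixed as $N\to\infty$. Let $B$ be the centered ball of radius $\sqrt d$.

**The regression problem.** We turn $k$ examples $(a^{(j)},z_j)$ into one pair $(X,Y)$. The vector $X$ lists all monomials of degree at most $2r$ in each $a^{(j)}$, so $p\le k(N+1)^{2r}$. Draw $Y'$ uniformly from $B$. Set $Y_j=z_j|Y'_j|$ for $j\le k$, and $Y_j=Y'_j$ otherwise. In the null case, $Y$ is uniform on $B$ and independent of $X$.

**A good benchmark in the parity case.** Define $\mu(X)\in\mathbb R^d$ by $\mu_j=\frac\rho2P(a^{(j)}_T)$ for $j\le k$, and $\mu_j=0$ otherwise. This is linear in $X$. By Lemma 4, $P$ equals the parity in all $k$ blocks except with probability $2ke^{-r/q}\le0.01$.

We can write $Y'=\lambda g$, where $g$ is standard Gaussian and the scalar $\lambda$ tends to $1$ in probability as $d\to\infty$. Since $\mathbb E\,\zeta_j|g_j|=\rho\sqrt{2/\pi}$, for large $k$ we have $\sum_{j\le k}\zeta_j|Y'_j|\ge\rho k/2$ except with probability $0.01$. When both events hold,
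$$
\|Y-\mu(X)\|^2\ \le\ d-\rho\sum_{j\le k}\zeta_j|Y'_j|+\frac{\rho^2k}4\ \le\ d-\frac{\rho^2k}{4}\ =:\ R^2 .
$$
For every $X$ we have $\|\mu(X)\|^2\le k9^t/4$, and $R^2\ge3d/4$. So $\|\mu(X)/R\|\le\Lambda$. Therefore $\mathrm{OPT}(V,\Lambda)\ge0.98$ for $V=R^d$, and
$$
V/\mathrm{vol}\,B=\Big(1-\frac{\rho^2k}{4d}\Big)^{d/2}\le e^{-\rho^2k/8}.
$$

**The test.** Suppose that a learner violates the claim. Train it with budget $V$ to obtain $C$. Draw a fresh pair $(X,Y)$ and an independent point $Y''$ uniform on $B$. Accept if $Y\in C(X)$ and $Y''\notin C(X)$.

In the null case $Y$ and $Y''$ are exchangeable given $C$ and $X$, so we accept with probability at most $1/2$. In the parity case, with probability at least $0.9$, the coverage is at least $0.88$ and every set has volume at most $0.1\,\mathrm{vol}\,B$. We therefore accept with probability at least $0.9\,(0.88-0.1)>0.7$.

The test takes time $O(p^{\nu+1})=O(N^{2r(\nu+1)})=O(N^{c_0t})$. This contradicts Assumption 1 and proves the claim. (In the bit model, generating the digits of the responses on demand has polynomial overhead, which changes $q$ by a constant factor.)

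**The three statements.** For part 1, take $d=k9^t$, so that $\Lambda=1$ is allowed. For large $r$ we have $d\le k^{6q^2}$. Thus $\exp(d^c)\le0.1\,e^{\rho^2k/8}$ for $c=1/(7q^2)$.

For part 2, take $d=k$. For large $r$ we have $3^t\le d^{3q^2}$ and $e^{c_1d}\le0.1\,e^{\rho^2d/8}$. So $C=3q^2$ works.

For part 3, fix one large $r$ and put $\Lambda_0=3^t$. Suppose that a learner outputs balls and achieves $e^{c_1d}$ at $(d,\Lambda_0)$ for some $d\ge k$. Given a problem in $\mathbb R^k$ with radius $R$, pad the responses with zeros and run this learner with the same radius. Its balls have radius at most $e^{c_1}R$, and so do their intersections with $\mathbb R^k$. We obtain a learner of exponent $\nu$ that achieves $e^{c_1k}\le0.1\,e^{\rho^2k/8}$ at $(k,\Lambda_0)$. This contradicts the claim. ∎

**Limitations.** For balls and constant $\Lambda$, our bounds on $\log\Gamma$ are $O(\sqrt d)$ and $d^c$, where $c$ depends on the learner's exponent. Closing this gap remains open. The hard instances have many more features than outputs. LCR certifies a common volume bound for all inputs, and we claim no input-by-input optimality or conditional coverage. Its convex program is large, and we have not evaluated it empirically.

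## 5 Conclusion

With many outputs, input-dependent prediction sets can be learned in polynomial time with $\mathrm{vol}^{1/d}$ within a factor $1+o(1)$ of the best linear ball, ellipsoid or box of moderate magnitude. This holds for every distribution, and calibration restores exact marginal validity. The learner keeps a covariance over predictors, and one random shape certifies the volume of the resulting union. Under the sparse parity assumption, a stretched-exponential loss in volume is unavoidable, and learners that output balls lose exponentially.

## A Related Work

Minimizing a quantile of the residuals goes back to least median of squares [12]. Bai et al. [2], Le Bars and Humbert [3], and Braun et al. [4] train conformal predictors for small size. Their optimization procedures have no worst-case approximation guarantee. List-decodable regression [13, 14] can fit a subpopulation in polynomial time, but it makes distributional assumptions on the covariates and the noise.

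The closest results are those of Gao et al., which have no covariates. For balls they obtain the volume ratio $\exp(\tilde O(\sqrt d))$ with an ellipsoid as output [5]. Proposition 1 attains this order with arbitrary covariates, for bounded $\Lambda$.

For ellipsoids with axis ratio $\beta$, they obtain $\beta^{O(\epsilon d)}$ for $\beta\ge2$, while multiplying the miscoverage by $O(1/\epsilon)$ [6]. In that setting, moving the origin to a covered point and rescaling by the diameter gives $\Lambda=O(\beta)$. For fixed slack, Proposition 1 then gives $\exp(O(\beta\sqrt d+\beta^2\log d))$. Their hardness result concerns algorithms that output an ellipsoid, so it does not apply to our unions.

Several of our techniques have earlier sources.

- Giving each example its own parameter inside a common ellipsoid of bounded trace is due to Charikar, Steinhardt and Valiant [15]. Program (3) is a fractional, covariate-dependent version of that relaxation.
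- Zargarbashi et al. [16] average a pointwise smoothing certificate to bound coverage, without estimating the pointwise probabilities. Lemma 2 applies such averaging to volume, with noise on the parameters. The Gaussian-shift proof of the dual Sudakov inequality [17] is similar.
- Lemma 1 combines sample compression [18] with the support-constraint argument for convex programs [19].

## B Supplementary to Theory

### B.1 Proof of Lemma 1

Let $Q_i=\{Z\succeq0:y_i\in C_Z(x_i)\}$, a subset of the $\kappa$-dimensional space of symmetric matrices. Membership means that $\tau(Z_{x_i})\le L^2$ and that some $u$ satisfies $\ell(u,y_i)\le0$ and $uu^\top\preceq Z_{x_i}$.

These constraints are jointly convex in $(Z,u)$. Hence $Q_i$ is convex and step 3 is a convex program. The set $Q_i$ is also closed, because the witnesses $u$ stay bounded along any convergent sequence of matrices. The program is feasible since it contains $Z/\eta$, so $\hat Z$ exists and is unique.

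For $J\subseteq[n]$, let $Z^J$ be the point of least norm in $\bigcap_{i\in J}Q_i$. Set $Z^J=0$ if $J$ or the intersection is empty. We claim that $\hat Z=Z^J$ for some $J$ with $|J|\le\kappa$.

This is clear if $\hat Z=0$. Otherwise, the open ball $O=\{Z:\|Z\|_F<\|\hat Z\|_F\}$ and the sets $Q_i$, $i\in\mathcal I$, have no common point. By Helly's theorem, at most $\kappa+1$ of them already have no common point. One of these must be $O$, since every $Q_i$ with $i\in\mathcal I$ contains $\hat Z$. Let $J$ index the others. Their intersection contains $\hat Z$ and no point of smaller norm, so $Z^J=\hat Z$.

For a fixed $J$, the examples outside $J$ are independent of $Z^J$. By Hoeffding's inequality, the coverage of $C_{Z^J}$ on these examples exceeds its population coverage by more than $\eta/2$ with probability at most $e^{-(n-\kappa)\eta^2/2}$. There are at most $(n+1)^\kappa$ sets $J$ with $|J|\le\kappa$. For the stated $n$, the total failure probability is at most $1/24$.

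Outside this event, the population coverage of $C_{\hat Z}$ is at least
$$
\frac{|\mathcal I|-\kappa}{n}-\frac\eta2\ \ge\ \frac{|\mathcal I|}n-\eta . \qquad∎
$$

### B.2 Proof of Lemma 3 for Boxes

Put $\lambda=L^2\log8d$, $\epsilon=(\lambda/d)^{1/3}\le1/2$ and $\sigma^{-2}=2\lambda/\epsilon^2$. For $v=(A',b')$ with $A'\succ0$ and $\det A'\ge(1-\epsilon)^d/V$, let
$$
F(v)=\{y:\|A'y-b'\|_\infty\le1+2\epsilon\}.
$$
For other $v$, let $F(v)=\emptyset$. Then
$$
\mathrm{vol}\,F(v)\le V\Big(\frac{1+2\epsilon}{1-\epsilon}\Big)^d\le Ve^{4\epsilon d}.
$$

Each of the $2d$ coordinates of $\xi=(G,g)\sim\mathcal N(0,\sigma^2\Sigma)$ has variance at most $\sigma^2L^2$. It exceeds $\epsilon$ in absolute value with probability at most $2e^{-\epsilon^2/(2\sigma^2L^2)}=1/(4d)$. So with probability at least $1/2$, all coordinates lie in $[-\epsilon,\epsilon]$.

Let $y\in K(u)$ with $u=(A,b)$. On this event, $A\succeq I$ gives $A+G\succeq(1-\epsilon)A$, and hence $\det(A+G)\ge(1-\epsilon)^d/V$. Since $\|y\|_\infty\le1$, we also have $\|(A+G)y-(b+g)\|_\infty\le1+2\epsilon$. Thus $y\in F(u+\xi)$. Lemma 2 with $\pi=1/2$ gives
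$$
\mathrm{vol}\,U(\Sigma)\le4V\exp\big(2\lambda/\epsilon^2+4\epsilon d\big)=4V\exp\big(6\lambda^{1/3}d^{2/3}\big). \qquad∎
$$

### B.3 Proof of Lemma 4

Let $h=\sum_i(1-a_i)/2$ be the number of negative coordinates, and let $h_0=t/2-r$. Define
$$
P(a)=(-1)^{h_0}\sum_{j=0}^{2r}(-2)^j\binom{h-h_0}{j},
$$
where each binomial coefficient is read as a polynomial in $h$. The degree is at most $2r$.

If $|h-t/2|\le r$, then $0\le h-h_0\le2r$, and the binomial theorem gives $P(a)=(-1)^h=\prod_ia_i$. By Hoeffding's inequality, the condition fails on at most a $2e^{-2r^2/t}$ fraction of inputs.

It remains to bound $|P|$. If $h\ge h_0$, then $0\le\binom{h-h_0}j\le\binom tj$. If $h<h_0$, then
$$
\left|\binom{h-h_0}j\right|=\binom{h_0-h+j-1}{j}\le\binom tj,
$$
because $h_0+2r\le t$. In both cases $|P(a)|\le\sum_j2^j\binom tj\le3^t$. ∎
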